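\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\var}{{\rm var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tA}{\tilde{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The price of ignorability in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a normal linear regression with $n$ units, $p$ standard normal covariates and coefficients that are bounded in norm but not sparse. The responses are missing at random. The response probability is an arbitrary unknown function of the covariates, bounded away from zero and one, and the overall response rate is $q$. The interest is in the residual variance and in the mean response. It is shown that the minimax mean squared error of both is governed by $\kappa=(p/n)(1-q)/q$. If $\kappa$ is bounded below one, it is of order $1/n$. If $\kappa$ is bounded away from one from above and is at most a power of $\log n$, it equals $n^{-1}\kappa^{\{1+o(1)\}\log n/\log(\kappa\log n)}$. Thus a nearly parametric rate is attainable whenever $p/n$ is bounded, with no model for the selection mechanism. For $p=n(\log n)^a$ the rate drops to $n^{-1/(1+a)+o(1)}$, although it would be $n^{-1+o(1)}$ if this ignorable mechanism were known. If the incomplete cases are discarded, the same statements hold with $\kappa=p/(nq)$. Hence the incomplete cases can improve the rate of convergence even when the marginal distribution of the covariates is known exactly.
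\end{abstract}

\section{Introduction}

A response is missing at random when the probability of observing it depends only on the covariates. The covariates and the response indicators are then jointly ancillary for the regression parameters, and the selection mechanism is called ignorable \citep{Rubin}. Two conclusions are customarily drawn:
\begin{enumerate}
\item The selection mechanism need not be known.
\item The incomplete cases, for which only the covariates are recorded, may be discarded \citep{Little}.
\end{enumerate}
Both are instances of the conditionality principle. \citet{RR} showed that the first conclusion fails when the regression function is unrestricted. The present work asks when, and by how much, the two conclusions fail in a correctly specified linear model.

The question is motivated by \citet{Azriel}. He showed that when there are at least as many covariates as observations, the residual variance $\sigma^2$ has no consistent estimator in the conditional model, whereas the estimator of \citet{Dicker}, which uses the marginal distribution of the covariates, has a small conditional error for most designs. He inferred that unlabeled observations are useful, since they reveal this distribution. That argument needs the labeled units to be a random sample from the population. If the responses are only missing at random, the covariates of the labeled units have an unknown distribution, which in general is not normal and has dependent coordinates. Dicker's estimator is then biased, however well the population is known.

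Existing work on missing responses with more covariates than observations places structure on one of the two parts of the model. \citet{AIW} leave the selection mechanism free and assume that the regression is very sparse. \citet{CW} and \citet{CLM} allow dense coefficients, with a known covariance and $p$ proportional to $n$, and assume that selection depends on one linear combination of the covariates. The former obtain consistent estimators of the mean response and the latter obtain root-$n$ consistent ones. A related problem is estimation of $\sigma^2$ under an unknown covariance matrix \citep{VG,KV}. The upper bound of \citet{KV} requires the covariates to be a linear transformation of independent variables, a property that selection destroys, and it does not give a polynomial rate when $p\ge n$.

Here neither sparsity nor a selection model is assumed. Suppose that the covariates are standard normal, the parameters are bounded, the response probability is bounded away from zero and one, and there are about $n_1$ complete and $n_0$ incomplete cases. It is shown that the threshold for root-$n$ estimation, of $\sigma^2$ and of the mean response, is
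\[
p=n_1 \quad\text{with the complete cases alone},\qquad p=n_1+n_1^2/n_0\quad\text{with all cases}.
\]
For example, if a tenth of the responses are missing, the covariates of that tenth raise the threshold tenfold. Above the threshold the minimax rate is determined for $p/n$ up to any power of $\log n$. For bounded $p/n$, not knowing the mechanism costs an unbounded factor that is smaller than any power of $n$. When $p/n$ is a power of $\log n$, it costs a power of $n$.

\section{Preliminaries}

Let $(x_i,y_i,r_i)$, $i=1,\ldots,n$, be independent copies of $(x,y,r)$, where
\begin{equation}\label{model}
x\sim N(0,I_p),\qquad y\mid x\sim N(\alpha+\beta^Tx,\sigma^2),\qquad r\mid x,y\sim{\rm Bernoulli}\{\pi(x)\}.
\end{equation}
A known nonsingular normal distribution of $x$ reduces to this case by an affine transformation. Fix constants $B\ge2$, $q\in(0,1)$ and $0<\pi_0<\min(q,1-q)$. The parameter space consists of all $(\alpha,\beta,\sigma^2)$ and all measurable $\pi$ such that
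\begin{equation}\label{space}
\alpha^2+\|\beta\|^2+\sigma^2\le B,\qquad \pi_0\le\pi\le1-\pi_0,\qquad |\E\pi(x)-q|\le n^{-1/2}.
\end{equation}
The last condition fixes the response rate to the accuracy with which it can be estimated from the data. Two settings are considered, indexed by $\iota$:
\begin{itemize}
\item Complete-case setting, $\iota=0$: the data are $(r_i,r_ix_i,r_iy_i)$, $i=1,\ldots,n$.
\item All-case setting, $\iota=1$: the data are $(r_i,x_i,r_iy_i)$, $i=1,\ldots,n$.
\end{itemize}
The distribution of $x$ is known in both, so a further independent sample of covariates would add nothing.

The target $\psi$ is either $\sigma^2$ or $\alpha=\E(y)$. Its minimax risk is
\[
R_n=\inf_{\hat\psi}\sup\E(\hat\psi-\psi)^2,
\]
where the supremum is over \eqref{space}. All results hold for both targets and in both settings. They are stated in terms of
\[
\kappa_n=\frac pn\left(\frac1q-\iota\right),\qquad k_n=\frac{\log n}{\log(\kappa_n\log n)}.
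\]

As a benchmark, suppose that $\pi$ is known, and write $\tx=(1,x^T)^T$. The average of $r_iy_i/\pi(x_i)$ estimates $\alpha$ with risk $O(1/n)$ in any dimension. The weighted version of Dicker's estimator,
\begin{equation}\label{ipw}
\frac1n\sum_i\frac{r_iy_i^2}{\pi(x_i)}-\frac1{n(n-1)}\sum_{i\ne j}\frac{r_ir_jy_iy_j\,\tx_i^T\tx_j}{\pi(x_i)\pi(x_j)},
\end{equation}
is unbiased for $\sigma^2$. Its variance is $O(1/n+p/n^2)$, because the covariance matrix of $ry\tx/\pi(x)$ has bounded norm. Any excess over these risks is due to ignorance of the distribution of an ancillary statistic.

Throughout, $n$ is sufficiently large, $C$ denotes a constant and $\ell$ denotes a fixed power of $\log n$; both may change from line to line. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $(n)_m=n(n-1)\cdots(n-m+1)$.

\section{The lower bound}

The submodel $\beta=0$, $\pi=q$ shows that $R_n\ge1/(Cn)$. Above the threshold $\kappa_n=1$ the risk is of larger order.

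\begin{theorem}\label{lower}
Consider model \eqref{model}--\eqref{space}. If $\liminf\kappa_n>1$ and $p\le n(\log n)^a$ for some constant $a$, then
\[
R_n\ge n^{-1}\kappa_n^{\{1-o(1)\}k_n}.
\]
\end{theorem}

The idea is to let selection create a chain of weak correlations among the complete cases. The chain starts at $y$ and passes through $K$ unknown orthogonal directions of the covariates. A change of variance at its far end alters both targets, and the effect is damped at each link. The detectability of the change is damped by a further factor $\kappa_n$ at each link, because the directions are unknown. Boundedness of $\pi$ allows correlations of order nearly $K^{-1/2}$, and this leads to $K\approx k_n/2$.

A bounded $\pi$ cannot produce a normal chain exactly, so only finitely many moments are matched, as in the hidden-direction constructions of \citet{DKS}. The proof bounds the derivative of the power of an arbitrary invariant test through its higher-order Hoeffding components, in the spirit of \citet{Bhat}. The bound therefore applies to all estimators, whatever their computational cost.

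\begin{corollary}\label{nopoly}
Under model \eqref{model}--\eqref{space}, if $p/n$ grows faster than every power of $\log n$, then $R_n\ge n^{-o(1)}$.
\end{corollary}

For instance, when $p=n^{1.01}$ no polynomial rate is attainable, although \eqref{ipw} has risk $O(n^{-0.99})$.

\section{Estimation without a selection model}

Put $w_i=r_i/q$ and
\[
G_i=w_iy_i\tx_i,\qquad M_i=(w_i-\iota)(\tx_i\tx_i^T-I),\qquad g=\E(G_i),\qquad\Lambda=\E(M_i).
\]
The $G_i$ and $M_i$ are observed in setting $\iota$. The matrix $\Lambda=\E(w\tx\tx^T)-\E(w)I$ does not depend on $\iota$, but $\E(w-\iota)^2\to1/q-\iota$. Thus the incomplete cases serve to reduce the variance of $M_i$.

The eigenvalues of $\Lambda$ lie in $\mathcal I=[\pi_0-1,1/q]$. Moreover, for every matrix $Z$,
\begin{equation}\label{hs}
\E|\tr(M_iZ)|^2\le C\|Z\|_F^2,\qquad\text{and hence}\qquad\|\Lambda\|_F\le C.
\end{equation}
That is, however complicated $\pi$ is, it distorts the second moments appreciably in only a bounded number of directions.

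For a function $f$ on $\mathcal I$, let $\nu(f)=g^Tf(\Lambda)g$ if the target is $\sigma^2$. If the target is $\alpha$, let $\nu(f)=e_0^Tf(\Lambda)g$, where $e_0=(1,0,\ldots,0)^T$. We have $g=\E(w\tx\tx^T)(\alpha,\beta^T)^T$ and $\E(w)=1+O(n^{-1/2})$. Therefore, with $f_*(t)=1/(1+t)$, the two targets are respectively
\begin{equation}\label{ident}
\sigma^2=\E(wy^2)-\nu(f_*)+O(n^{-1/2}),\qquad\alpha=\nu(f_*)+O(n^{-1/2}).
\end{equation}
It is therefore enough to estimate $\nu(f_*)$. For a polynomial $f(t)=\sum_jf_jt^j$, an unbiased estimator of $\nu(f)$ is
\[
\hat\nu(f)=\sum_j\frac{f_j}{(n)_{j+2}}\sum_{i_0,\ldots,i_{j+1}\ {\rm distinct}}G_{i_0}^TM_{i_1}\cdots M_{i_j}G_{i_{j+1}},
\]
with $e_0$ in place of $G_{i_0}$ if the target is $\alpha$. Statistics of this form were used by \citet{RLTV} and \citet{KV}, and are related to the self-avoiding walk statistics of \citet{HS}. What is needed here is a variance bound with the exact exponential dependence on the degree.

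\begin{lemma}\label{varlem}
Consider model \eqref{model}--\eqref{space} with $p\le n(\log n)^a$. Let $\mathcal C$ be a contour that winds once around $\mathcal I$, at a distance from $\mathcal I$ that is bounded away from zero. Suppose that $|z|^2\ge\kappa_n/\tau$ on $\mathcal C$ for a constant $\tau<1$. Then, for every polynomial $f$ of degree at most $(\log n)^2$,
\[
\var\{\hat\nu(f)\}\le\frac{C(1+p/n)}{n}\,\|f\|_{\mathcal C}^2,\qquad\text{where }\|f\|_{\mathcal C}=\int_{\mathcal C}|f(z)|\,|dz|.
\]
\end{lemma}

If $\kappa_n$ stays below one, the contour can leave the pole of $f_*$ outside, and $f_*$ can be approximated at no cost in variance. Otherwise each additional degree multiplies the variance by about $\kappa_n$. A fixed polynomial reduces the bias only geometrically, which would lose a power of $n$. However, by \eqref{hs}, a polynomial adapted to the eigenvalues of $\Lambda$ reduces the bias factorially; this is the reason for the superlinear convergence of conjugate gradients \citep{Winther}. The eigenvalues are unknown, and a minimum distance estimator is used to obtain the same gain.

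\begin{theorem}\label{upper}
Consider model \eqref{model}--\eqref{space}.
\begin{enumerate}
\item[(i)] If $\limsup\kappa_n<1$, then $R_n\le C/n$.
\item[(ii)] If $\liminf\kappa_n>1$ and $p\le n(\log n)^a$ for some constant $a$, then $R_n\le n^{-1}\kappa_n^{\{1+o(1)\}k_n}$.
\end{enumerate}
Both bounds remain valid when the two normality assumptions in \eqref{model} are replaced by
\begin{equation}\label{weak}
\begin{gathered}
\E(x)=0,\qquad\E(xx^T)=I,\qquad\var(x^TZx)\le C\|Z\|_F^2\ \text{ for all }Z,\\
\E(y\mid x)=\alpha+\beta^Tx,\qquad\var(y\mid x)=\sigma^2,\qquad\E(y^4)\le C.
\end{gathered}
\end{equation}
\end{theorem}

The bounds of Theorems \ref{lower} and \ref{upper} match. In particular, under \eqref{model}--\eqref{space},
\[
\begin{array}{ll}
R_n\asymp n^{-1}&\text{if }\kappa_n\to\kappa<1,\\[3pt]
R_n=n^{-1}\kappa^{\{1+o(1)\}\log n/\log\log n}&\text{if }\kappa_n\to\kappa\in(1,\infty),\\[3pt]
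R_n=n^{-1/(1+a)+o(1)}&\text{if }p\asymp n(\log n)^a,\ a>0.
\end{array}
\]

The results carry over to observational studies. Let $r$ be a treatment indicator that is independent, given $x$, of two potential outcomes. Suppose that each outcome satisfies \eqref{model}--\eqref{space} with its own $(\alpha,\beta,\sigma^2)$, and that $x$, $r$ and the outcome under the assigned treatment are observed.

\begin{corollary}\label{ate}
In this model the minimax risk for the average treatment effect satisfies Theorems \ref{lower} and \ref{upper} with $\kappa_n=(p/n)\max\{q/(1-q),(1-q)/q\}$.
\end{corollary}

Thus, with arms of equal size, the threshold for root-$n$ estimation is $p=n$, although least squares within an arm breaks down at $p=n/2$.

\section{Discussion}

In the argument of \citet{Azriel}, unlabeled observations help because they reveal the distribution of the covariates. Here that distribution is known, and the incomplete cases still change the rate. They carry information about $\pi$, which no independent sample of covariates can supply. The gain also holds conditionally, in the sense used by Azriel. By Markov's inequality, at each parameter value the mean squared error given all the $(x_i,r_i)$ exceeds $t$ times the unconditional one with probability at most $1/t$.

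In the example of \citet{RR}, knowledge of the selection mechanism is the difference between the parametric rate and no uniform consistency at all. The linear model shows how this phenomenon sets in. Knowledge of $\pi$ does not affect the rate below the threshold, and it is worth a factor $n^{o(1)}$ for the remaining bounded values of $p/n$. It is worth a power of $n$ as soon as $p/n$ is a power of $\log n$.

Several questions remain. It is not determined whether the root-$n$ rate is attainable when $\kappa_n\to1$, nor what the best constant is below the threshold. The estimators involve $U$-statistics of growing order, and no claim is made about their computation or their accuracy in small samples. Finally, the upper bounds rely on a known mean and covariance of $x$ in the population.

\section{Proofs}

\subsection*{Proof of Theorem \ref{lower}}

Fix $\delta\in(0,1/6)$ and put
\[
\eta=n^{-\delta},\qquad\lambda=(\log n)^{-1/2-\delta},\qquad m_0=\lceil1/\delta\rceil.
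\]
An integer $K$ with $2\le K\le\log n$ is chosen at the end. Write $x=(\xi,z)$, with $\xi\in\mathbb R^K$, $z\in\mathbb R^d$ and $d=p-K\ge n/C$. We construct a family of parameters indexed by $\theta\in[0,\eta]$, in which $\pi$ and the regression depend only on $\xi$. All estimates are uniform in $K$ and $\theta$, and constants may depend on $\delta$.

\medskip\noindent{\it Step 1: the regression parameters.}
Let $J$ be the $K\times K$ matrix with $J_{j,j+1}=J_{j+1,j}=\lambda$, $J_{KK}=\theta$ and all other entries zero. Its row sums are at most $3\lambda$, and $\tr(J)$ and $\|J\|_F$ tend to zero. Hence, for bounded real $t$, Cramer's rule gives
\begin{equation}\label{corner}
\{(I+tJ)^{-1}\}_{K1}=\frac{(-t\lambda)^{K-1}}{\det(I+tJ)}=\{1+o(1)\}(-t\lambda)^{K-1}.
\end{equation}
With $e_j$ the coordinate vectors of $\mathbb R^K$, define
\[
\beta=\eta(I+J)^{-1}e_1,\qquad\alpha=-\eta\beta_1,\qquad\sigma^2=1+\alpha.
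\]
Denoting derivatives in $\theta$ by a dot, we have
\begin{equation}\label{dots}
(I+J)\dot\beta=-\beta_Ke_K,\qquad\dot\alpha=-\eta\dot\beta_1=\beta_K^2.
\end{equation}
By \eqref{corner}, as $\theta$ moves from $0$ to $\eta$ both targets increase by
\begin{equation}\label{sep}
\Delta=\{1+o(1)\}\eta^3\lambda^{2K-2}.
\end{equation}

\medskip\noindent{\it Step 2: the selection mechanism.}
Let $\epsilon=\min(q-\pi_0,1-\pi_0-q)/2$. There is a real trigonometric polynomial $F$, not depending on $n$, such that
\[
|F-1|\le\epsilon,\qquad F^{(m)}(0)=1\quad(0\le m\le m_0).
\]
Indeed, by invertibility of a Vandermonde matrix there are real trigonometric polynomials $F_m$ with $F_m^{(l)}(0)=1_{\{l=m\}}$ for $l\le m_0$. Take $F(t)=1+\sum_{m=1}^{m_0}\omega^{-m}F_m(\omega t)$ with $\omega$ large. Write $F(t)=\sum_sc_se^{st}$, a finite sum over imaginary $s$.

Let $h_s$ be the density of $N(s\eta e_1,I+sJ)$ relative to $N(0,I)$, continued analytically in $s$:
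\[
h_s(\xi)=\det(I+sJ)^{-1/2}\exp\left\{\tfrac12\|\xi\|^2-\tfrac12(\xi-s\eta e_1)^T(I+sJ)^{-1}(\xi-s\eta e_1)\right\}.
\]
Define the real functions
\[
A=\sum_sc_sh_s,\qquad\tA=\sum_sc_s\,s\,h_s,\qquad D=A-\tA.
\]
Let $\partial_j=\partial/\partial\xi_j$, and let $\partial_j^*=\xi_j-\partial_j$ be its adjoint under $N(0,I)$. The vector $(\partial_j^*h_s)_j$ equals $(I+sJ)^{-1}(\xi-s\eta e_1)h_s$. This identity and the heat equation give
\begin{equation}\label{Aeq}
\partial_jA=\eta1_{\{j=1\}}\tA+\sum_lJ_{jl}\,\partial_l^*\tA,\qquad\dot A=\tfrac12(\partial_K^*)^2\tA.
\end{equation}
If $u$ is a polynomial of degree less than $m_0$, then $\E\{h_s(\xi)u(\xi)\}$ is a polynomial in $s$ of degree less than $m_0$. Since $\sum_sc_s(1-s)s^m=0$ for $m<m_0$, it follows that
\begin{equation}\label{rank}
\E\{D(\xi)u(\xi)\}=0\qquad(\deg u<m_0).
\end{equation}
Also $\E(A)=F(0)=1$.

With $Q=\xi^TJ\xi/2$, expansion of $h_s$ gives
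\[
h_s=\exp\left[sQ+O\{\lambda^2(K+\|\xi\|^2)+\eta(1+\|\xi\|)\}\right].
\]
This has two consequences. First, since $s$ is imaginary and $K\lambda^2\to0$, each derivative of $h_s$ of a fixed order has fourth absolute moment at most $\ell$. Second, $A=F(Q)+o(1)$ and $\tA=F'(Q)+o(1)$ uniformly on $\|\xi\|^2\le2(\log n)^{1+\delta}$.

Let $\zeta$ be a fixed smooth function with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Set
\[
\pi=q\left[1+\zeta\{\|\xi\|^2/(\log n)^{1+\delta}\}(A-1)\right].
\]
The event $\|\xi\|^2>(\log n)^{1+\delta}$ has probability smaller than any power of $1/n$. So $\pi-qA$, and each of its derivatives of a fixed order in $(\xi,\theta)$, is smaller in $L^2$ than any power of $1/n$. In particular, the family satisfies \eqref{space}. Finally, $\E(Q^2)\to0$, and therefore $\pi\to q$ and $\tA\to1$ in $L^2$.

\medskip\noindent{\it Step 3: derivatives of the likelihood.}
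In the complete-case setting, replace every unobserved $x_i$ by an independent standard normal vector. This gives an equivalent experiment. In both settings an observation now consists of $o=(r,ry,\xi)$ and an independent $z\sim N(0,I_d)$.

Let $\mu$ be the product of $N(0,I_K)$ with Lebesgue measure in $y$ on $\{r=1\}$, and with a unit mass on $\{r=0\}$. On $\{r=1\}$ let $\varphi_k$ be the $k$th derivative with respect to $t$ of the $N(t,\sigma^2)$ density of $y$, evaluated at $t=\alpha+\beta^T\xi$. On $\{r=0\}$ let $\varphi_k=0$. The $\mu$-density $L$ of $o$ is $\pi\varphi_0$ on $\{r=1\}$. On $\{r=0\}$ it is $1-\pi$ if $\iota=1$ and $1-\E\pi$ if $\iota=0$. Put $\chi=\varphi_0-\iota1_{\{r=0\}}$. For a function $u(\xi)$,
\begin{equation}\label{prod}
(\partial_j^*u)\varphi_k=\partial_j^*(u\varphi_k)+\beta_ju\varphi_{k+1},\qquad(\partial_j^*u)\chi=\partial_j^*(u\chi)+\beta_ju\varphi_1.
\end{equation}

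Write $\|f\|_L^2=\int f^2/L\,d\mu$. Call $f(o)$ {\it regular} if it is smooth in $\xi$ and any fixed number of applications of the operators $\partial_j,\partial_j^*$, including none, gives a function of norm at most $\ell$. The power of $\log n$ may depend on that number. If all derivatives of $u(\xi)$ of each fixed order have $L^2$ norm at most $\ell$, then $u\varphi_k$ and $u\chi$ are regular. This follows from \eqref{prod}, the bounds on $\pi$, and $\E(\partial_j^*u)^2=\E u^2+\E(\partial_ju)^2$.

Let $U=q\tA\chi$ and $\rho=(n/d)^{1/2}\|U\|_L$. By Step 2,
\begin{equation}\label{rho}
\|U\|_L^2=q^2\E\left\{\tA^2\left(\frac1\pi+\frac\iota{1-\pi}\right)\right\}\to\left(\frac1q-\iota\right)^{-1},\qquad\text{so that}\quad\rho^2\kappa_n\to1.
\end{equation}
In particular $\rho\le1$. Write $\simeq$ for equality up to $n^{-1}$ times a regular function, which allows $\pi$ to be replaced by $qA$. From \eqref{Aeq}, \eqref{prod} and $(I+J)\beta=\eta e_1$,
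\begin{equation}\label{dL}
\partial_jL\simeq q(\partial_jA)\chi+q\beta_jA\varphi_1=\sum_lJ_{jl}\,\partial_l^*U+\eta1_{\{j=1\}}(U+q\tA\varphi_1)+q\beta_jD\varphi_1.
\end{equation}
Next, by \eqref{dots},
\[
\dot L/q\simeq\dot A\chi+\beta_K^2A(\varphi_1+\varphi_2/2)+\sum_j\dot\beta_j\xi_jA\varphi_1.
\]
The identities used for \eqref{dL}, together with $\xi_j=\partial_j^*+\partial_j$, give
\begin{align*}
\dot A\chi&=\tfrac12(\partial_K^*)^2(\tA\chi)+\beta_K\partial_K^*(\tA\varphi_1)+\tfrac12\beta_K^2\tA\varphi_2,\\
\xi_jA\varphi_1&=\partial_j^*(A\varphi_1)+\sum_lJ_{jl}\,\partial_l^*(\tA\varphi_1)+\eta1_{\{j=1\}}\tA(\varphi_1+\varphi_2)+\beta_jD\varphi_2.
\end{align*}
Substitute $A=\tA+D$. By \eqref{dots}, all terms in $\tA$ except the first cancel, leaving
\begin{equation}\label{dotL}
\dot L\simeq\tfrac12(\partial_K^*)^2U+q\Big\{\sum_j\dot\beta_j\,\partial_j^*(D\varphi_1)+\beta_K^2D\varphi_1+(\dot\beta^T\beta+\beta_K^2/2)D\varphi_2\Big\}.
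\end{equation}
Both sides integrate to zero under $\mu$, and hence so does the remainder.

\medskip\noindent{\it Step 4: an identity for invariant tests.}
Let $T$ be any statistic with values in $[0,1]$ that is invariant under permutations of the observations and under simultaneous rotations of $x_1,\ldots,x_n$. The bounds below are uniform in $T$.

Put $b_{iv}=\partial/\partial z_{iv}$ and $b_{iv}^*=z_{iv}-b_{iv}$. Let $\Gamma$ be a multigraph on $\{1,\ldots,m\}$ with $e$ edges, where loops are allowed, and let $f_1,\ldots,f_m$ be functions of $o$. Define
\[
W_\Gamma=\Big\{\prod_{\{i,l\}\in\Gamma}\sum_{v=1}^db_{iv}^*b_{lv}^*\Big\}1,\qquad
S(\Gamma;f)=\frac{(n)_m^{1/2}}{d^{(m-1)/2}}\,\E\Big\{T\,W_\Gamma\prod_{i=1}^m\frac{f_i(o_i)}{L(o_i)}\Big\}.
\]
Suppose that at most one vertex is isolated, that its function integrates to zero, and that $e=O(\log n)$. We claim that
\begin{equation}\label{basic}
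|S(\Gamma;f)|\le\{2\,{\rm aut}(\Gamma)\}^{1/2}\,d^{(e-m+1)/2}\prod_i\|f_i\|_L.
\end{equation}
Here ${\rm aut}(\Gamma)$ counts the permutations of the $2e$ half-edges that preserve both their grouping into vertices and their pairing into edges.

To prove this, note that $W_\Gamma$ is a combination of Hermite polynomials in $z_i$ of degree exactly $\deg(i)$. The kernel $W_\Gamma\prod_if_i(o_i)/L(o_i)$ therefore has mean zero in each observation. Its sum over all ordered $m$-tuples of distinct observations has second moment at most
\[
(n)_m\prod_i\|f_i\|_L^2\ \sum_{\varsigma}|\E(W_\Gamma W_{\varsigma\Gamma})|,
\]
where $\varsigma$ ranges over the permutations of the vertices. By Wick's formula, the last sum equals $\sum d^{\,c}$, taken over the permutations of half-edges that preserve the grouping into vertices. The exponent $c$ is the number of cycles formed by the pairing into edges together with its image. Each image pairing occurs ${\rm aut}(\Gamma)$ times, and the sum of $d^{\,c}$ over all pairings is $d(d+2)\cdots(d+2e-2)\le2d^e$. Symmetry of $T$ and the Cauchy--Schwarz inequality now give \eqref{basic}.

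A {\it diagram} is a tree with $O(\log n)$ vertices and $O(1)$ leaves, with a regular function at each vertex, such that all but $O(1)$ of these functions equal $U/\|U\|_L$. If there is only one vertex, its function must integrate to zero. A graph with an edge and at most two components has ${\rm aut}(\Gamma)\le(2e)^2\prod(\deg(i)-1)!$, the product being over the nonisolated vertices. To see this, choose the image of one half-edge in each component and proceed through adjacent vertices. Hence ${\rm aut}(\Gamma)\le\ell$ for a diagram, also after adding an edge or moving one half-edge. In particular, every diagram satisfies
\begin{equation}\label{triv}
|S|\le\ell.
\end{equation}

Consider a diagram $\mathcal D$ with functions $f_1,\ldots,f_{m-1},\partial_j^*f_m$, where $f_m$ is regular and $m$ is any of its vertices. Let $\mathcal D^+$ have $f_m$ at vertex $m$ and a new leaf attached to $m$ that carries $\partial_jL$. We claim that
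\begin{equation}\label{ward}
S(\mathcal D)=\{(n-m)/d\}^{1/2}S(\mathcal D^+)+O(\ell n^{-1/2}).
\end{equation}

The generator of simultaneous rotations in the plane of $\xi_j$ and $z_v$ is
\[
\mathcal R_v=\sum_{i=1}^n(z_{iv}\partial_{ij}-\xi_{ij}b_{iv})=\sum_{i=1}^n(b_{iv}^*\partial_{ij}-\partial_{ij}^*b_{iv}),
\]
where $\partial_{ij}$ is $\partial_j$ acting on observation $i$. Both $T$ and the measure $\{\mu\times N(0,I_d)\}^n$ are rotation invariant. Hence $T\mathcal R_v\Psi$ integrates to zero whenever $\Psi$ is smooth and $\Psi$ and $\mathcal R_v\Psi$ are integrable. Apply this to
\[
\Psi=(b_{mv}^*W_\Gamma)\prod_{i\le m}f_i(o_i)\prod_{i>m}L(o_i),
\]
and sum over $v$. The operator $\sum_vb_{iv}^*b_{mv}^*$ adds the edge $\{i,m\}$. By the commutation relations,
\[
\sum_vb_{iv}b_{mv}^*W_\Gamma=d\,1_{\{i=m\}}W_\Gamma+\sum_{\Gamma'}W_{\Gamma'},
\]
where there is one graph $\Gamma'$ for each half-edge at $i$, obtained by moving it to $m$. Multiply the resulting identity by $(n)_m^{1/2}d^{-(m+1)/2}$. The term $d\,W_\Gamma$ gives $S(\mathcal D)$, and the $n-m$ terms with $i>m$ give the main term in \eqref{ward}.

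There remain at most $3m$ terms of the form $\pm d^{-1}S(\Gamma';f')$, on $m$ vertices. In some of them an edge has been added and one $f_i$ has become $\partial_jf_i$. By \eqref{basic} each is $O(\ell d^{-1/2})$. In the others a half-edge has been moved from $i$ and $f_i$ has become $\partial_j^*f_i$. This function integrates to zero, so \eqref{basic} applies even if $i$ is now isolated, and each such term is $O(\ell/d)$. This proves \eqref{ward}.

\medskip\noindent{\it Step 5: iteration.}
Substitute \eqref{dL} at the new leaf in \eqref{ward}, and apply \eqref{ward} again to the terms $\partial_l^*U$. After $\lceil\log n\rceil$ repetitions the terms that still contain $\partial_l^*U$ have total coefficient $O(1/n)$, because the row sums of $J$ are at most $3\lambda$. The errors add up to $O(\ell n^{-1/2})$ for the same reason. Thus
\begin{equation}\label{iter}
|S(\mathcal D)|\le C\sum_{0\le t\le\log n}\rho^t\left\{\eta(J^t)_{j1}|S(\mathcal D_t)|+|(J^t\beta)_j|\,|S(\mathcal D_t')|\right\}+\ell n^{-1/2}.
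\end{equation}
The diagram $\mathcal D_t$ is obtained from $\mathcal D$ by deleting the operator $\partial_j^*$ and attaching to its vertex a path. The path consists of $t$ vertices that carry $U/\|U\|_L$, followed by a leaf that carries $U+q\tA\varphi_1$. In $\mathcal D_t'$ the leaf carries $D\varphi_1$ instead.

The coefficients in \eqref{iter} sum to $O(\eta)$. Suppose that the functions of a diagram are obtained from regular ones by a fixed total number $k$ of operators $\partial_j^*$. Removing these one at a time, and finishing with \eqref{triv}, gives
\begin{equation}\label{crude}
|S|\le\ell(\eta^k+n^{-1/2}).
\end{equation}

By \eqref{rank}, the Hermite expansion $D=\sum_tD^{(t)}$ starts at degree $m_0$. For $\mathbf j\in\{1,\ldots,K\}^{m_0}$, let $\partial_{\mathbf j}$ and $\partial_{\mathbf j}^*$ be the corresponding products of operators. The operator $\sum_{\mathbf j}\partial_{\mathbf j}^*\partial_{\mathbf j}$ multiplies $D^{(t)}$ by $(t)_{m_0}$. Hence
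\[
D=\sum_{\mathbf j}\partial_{\mathbf j}^*D_{\mathbf j},\qquad D_{\mathbf j}=\sum_{t\ge m_0}\partial_{\mathbf j}D^{(t)}/(t)_{m_0}.
\]
Each derivative of $D_{\mathbf j}$ is at most as large in $L^2$ as the same derivative of $\partial_{\mathbf j}D$. By \eqref{prod}, $D\varphi_k$ is therefore a sum of at most $(2K)^{m_0}\le\ell$ terms. For some $i$, each term consists of $i$ operators $\partial^*$ applied to a regular function, multiplied by $m_0-i$ coordinates of $\beta$. Now $\|\beta\|\le2\eta$ and $\eta^{m_0}\le1/n$. So \eqref{crude} shows that, for $k=1,2$,
\begin{equation}\label{defect}
|S|\le\ell n^{-1/2}\quad\text{for every diagram in which a vertex carries }D\varphi_k\text{ or }\partial_j^*(D\varphi_k).
\end{equation}

Consequently the diagrams $\mathcal D_t'$ can be absorbed into the error in \eqref{iter}. Since $J$ has nonnegative entries, \eqref{corner} gives $\sum_t\rho^t(J^t)_{K1}\le2(\rho\lambda)^{K-1}$. Hence, for $j=K$,
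\begin{equation}\label{fine}
|S(\mathcal D)|\le C\eta(\rho\lambda)^{K-1}\max_t|S(\mathcal D_t)|+\ell n^{-1/2}.
\end{equation}
The derivative of $\E_\theta(T)$ is $n^{1/2}$ times the value of $S$ at the single vertex that carries $\dot L$. In \eqref{dotL}, apply \eqref{fine} twice and then \eqref{triv} to the first term, \eqref{defect} to the other terms, and \eqref{triv} to the remainder. As $1/(\rho\lambda)\le\ell$, this gives
\begin{equation}\label{power}
|\E_\eta(T)-\E_0(T)|\le\ell\left\{\eta+n^{1/2}\eta^3(\rho\lambda)^{2K}\right\}.
\end{equation}

\medskip\noindent{\it Step 6: conclusion.}
Let $\tilde\kappa=\kappa_n^{1-\delta}$, and let $K$ be the least integer such that $n^{1/2}\eta^3(\lambda^2/\tilde\kappa)^K\le1$. Then $K\asymp\log n/\log\log n$ and
\[
2K\ge\frac{1-6\delta}{1+2\delta}\,k_n.
\]
By \eqref{rho}, $\limsup\rho^2\tilde\kappa<1$, so the right side of \eqref{power} tends to zero. By \eqref{sep} and the minimality of $K$, $\Delta\ge\{1+o(1)\}n^{-1/2}\tilde\kappa^{K-1}$.

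Take an estimator with maximal risk $R$. Consider the indicator that it is closer to the target at $\theta=\eta$ than to the target at $\theta=0$, and let $T$ be its average over all permutations and rotations. Rotations preserve the parameter space and both targets. Chebyshev's inequality therefore gives
\[
8R/\Delta^2\ge\E_0(T)+\E_\eta(1-T)\to1.
\]
Hence $R_n\ge\tilde\kappa^{2K-2}/(9n)$, and the theorem follows because $\delta$ is arbitrary. \qed

\subsection*{Proof of Corollary \ref{nopoly}}
For any fixed $a>0$, restrict $\beta$ and $\pi$ to the first $\lfloor n(\log n)^a\rfloor$ covariates. The other covariates are independent noise, so Theorem \ref{lower} gives $R_n\ge n^{-1/(1+a)-o(1)}$. \qed

\subsection*{Proof of Lemma \ref{varlem}}
Only \eqref{weak} is used. It implies \eqref{hs}, $\E|u^T\tx|^4\le C\|u\|^4$ and $\|\E(G_iG_i^T)\|\le C$. In this proof a star denotes the conjugate transpose.

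We start with a general inequality. Let $V$ be the sum, over ordered $s$-tuples of distinct observations, of a vector-valued kernel that has mean zero in each argument. Let $V^{(i)}$ be the part of the sum that does not involve observation $i$. Let $A_i$ be a fixed matrix-valued function of observation $i$, with mean zero and $\E|\tr(A_iZ)|^2\le C\|Z\|_F^2$ for all $Z$. Then
\begin{equation}\label{step}
\E\Big\|\sum_iA_iV^{(i)}\Big\|^2\le n\,\E\{V^*\E(A_1^*A_1)V\}+Cns\,\E\|V\|^2.
\end{equation}
Indeed, terms of $V$ with different index sets are orthogonal, so the diagonal terms on the left sum to at most the first term on the right. In a cross term $\E\{(A_iV^{(i)})^*A_lV^{(l)}\}$, only the part of $V^{(i)}$ that involves $l$ and the part of $V^{(l)}$ that involves $i$ contribute. Given the other $n-2$ observations, these two parts are the same function $\upsilon$, evaluated at observation $l$ and at observation $i$. With expectations over a single observation, the conditional cross term has modulus
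\[
\Big|\sum_{a,b,c}\E(\overline{A_{ab}}\,\upsilon_c)\,\E(A_{ac}\overline{\upsilon_b})\Big|\le\sum_c\sum_{a,b}|\E(\overline{A_{ab}}\,\upsilon_c)|^2\le C\,\E\|\upsilon\|^2.
\]
The last inequality is the dual form of the assumption on $A_i$. Unconditionally $\E\|\upsilon\|^2\le(s/n)\E\|V\|^2$, and summation over $i\ne l$ proves \eqref{step}.

Put $M_i^\circ=M_i-\Lambda$, $G_i^\circ=G_i-g$ and $H=(zI-\Lambda)^{-1}$. Expand every factor of $\hat\nu(f)$ into its mean and its centered part. By Cauchy's formula, the terms with $m$ centered matrices sum to
\begin{equation}\label{cauchy}
\sum_{u,v}\frac1{2\pi{\rm i}}\oint_{\mathcal C}f(z)\,{\rm ave}\big(u^THM_{i_1}^\circ H\cdots M_{i_m}^\circ Hv\big)\,dz.
\end{equation}
Here the average is over distinct indices, $v\in\{g,G_{i_{m+1}}^\circ\}$, and either $u\in\{g,G_{i_0}^\circ\}$ or $u=e_0$, according to the target. The term with no random factor is $\nu(f)$.

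Fix $z\in\mathcal C$, so that $\|H\|\le C$. For a small constant $\gamma>0$, let
\[
\Sigma=\E\{(w-\iota)^2\tx\tx^T\}+\gamma I,\qquad N=H^*\Sigma H.
\]
We have $\tr(\Sigma)=p\{1/q-\iota+\gamma+o(1)\}+O(p^{1/2})$. Since $H=z^{-1}(I+\Lambda H)$ and $\|\Lambda\|_F\le C$,
\[
\tr(N)^{1/2}\le\tr(\Sigma)^{1/2}/|z|+C.
\]
Thus, if $\gamma$ is small enough, $\tr(N)\le\tau_1n$ for a constant $\tau_1<1$. For a unit vector $u$, the Cauchy--Schwarz inequality and \eqref{weak} give
\[
\E(u^*M_i^\circ NM_i^\circ u)\le\E\{(w-\iota)^2|\tx^Tu|^2\,\tx^TN\tx\}+C\le\tr(N)\,u^*\Sigma u+Cp^{1/2}.
\]

Let $V_m$ be the sum of $HM_{i_1}^\circ H\cdots M_{i_m}^\circ Hv$ over distinct indices, and let $s\in\{m,m+1\}$ be the number of its random factors. Apply \eqref{step} with $A_i=\Sigma^{1/2}HM_i^\circ$. Since $p^{1/2}+s=o(n)$ and the eigenvalues of $\Sigma$ lie in $[\gamma,C]$, there is a constant $\tau_2<1$ such that
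\[
\E(V_{m+1}^*\Sigma V_{m+1})\le\tau_2n^2\,\E(V_m^*\Sigma V_m).
\]
Also $\E\|V_0\|^2\le C$ if $v=g$, and $\E\|V_0\|^2\le Cnp$ otherwise. Hence $\E\|V_m\|^2\le C(1+p/n)n^{2s}\tau_2^m$.

For the leftmost random factor in \eqref{cauchy}, apply \eqref{step} with the row vector $A_i=G_i^{\circ T}$, or with $A_i=u^THM_i^\circ$ if $u$ is not random. In both cases $\|\E(A_i^*A_i)\|\le C$, so this factor multiplies the second moment by at most $Cn(s+1)$. If $v$ is the only random factor, the variance of the average is $O(1/n)$ directly. As $(n)_{s+1}\ge n^{s+1}/2$, every random average in \eqref{cauchy} has second moment at most
\[
C(1+p/n)(m+1)\tau_2^m/n.
\]
Minkowski's inequality, applied to the integral and to the sum over $m$, completes the proof. \qed

\subsection*{Proof of Theorem \ref{upper}}
By \eqref{ident} it suffices to estimate $\nu(f_*)$, since a sample mean estimates $\E(wy^2)$ with risk $O(1/n)$. We use Mergelyan's theorem \citep[Theorem 20.5]{Rudin}: on a compact subset of $\mathbb C$ with connected complement, a continuous function that is analytic in the interior is a uniform limit of polynomials. By symmetry, the polynomials below can be taken to be real. Let $\mathcal K_\varrho=\{|z|\le\varrho\}\cup\mathcal I$.

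For part (i), choose $\varrho$ with $\limsup\kappa_n<\varrho^2<1$. Then $-1\notin\mathcal K_\varrho$, and there is a polynomial $P$ with $P(-1)=1$ and $|P|<1/2$ on $\mathcal K_\varrho$. Take a fixed contour $\mathcal C$ around $\mathcal K_\varrho$ on which $|P|\le1/2$. For $k=\lceil\log_2n\rceil$, the function $f=(1-P^k)f_*$ is a polynomial of degree $O(\log n)$. It satisfies $\|f\|_{\mathcal C}\le C$, and $|f-f_*|\le C/n$ on $\mathcal I$. By Lemma \ref{varlem}, $\hat\nu(f)$ has risk $O(1/n)$.

For part (ii), fix $\delta>0$. By passing to subsequences, we may assume that $\kappa_n\to\kappa\in(1,\infty]$. There are a fixed polynomial $P$ and a contour $\mathcal C$, as in Lemma \ref{varlem}, such that
\[
P(0)=0,\qquad P(-1)=-1,\qquad1+P\ge\pi_0/2\ \text{ on }\mathcal I,\qquad|P|^2\le\kappa_n^{1+\delta}\ \text{ on }\mathcal C.
\]
If $\kappa=\infty$, take $P(z)=z$ and the circle $|z|^2=2\kappa_n$. If $\kappa<\infty$, let $\varrho^2=\kappa^{1+\delta/2}$. Approximate on $\mathcal K_\varrho$ the function that equals $z$ on the disc and $\varrho$ on the rest of $\mathcal I$, and correct the values at $0$ and $-1$ by a small linear function. Then take for $\mathcal C$ a fixed contour close to $\mathcal K_\varrho$. In both cases $\mathcal C$ has length at most $\ell$ and stays away from $-1$.

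Let $k=\lceil(1+\delta)k_n\rceil$, and let $\mathcal P$ be the space of real polynomials of degree at most $k\deg P$, with norm $\|\cdot\|_{\mathcal C}$. By Auerbach's lemma, $\mathcal P$ has a basis $(u_j)$ of unit vectors in which every coordinate of every $f$ is at most $\|f\|_{\mathcal C}$ in modulus. Lemma \ref{varlem} shows that
\[
\mathcal E=\max_j|\hat\nu(u_j)-\nu(u_j)|\qquad\text{satisfies}\qquad\E(\mathcal E^2)\le\ell/n.
\]
Let $\mathcal V$ be the class of finitely supported signed measures on $\mathcal I$ for which both the total variation and the sum of the squared support points are at most $C_0$. By \eqref{hs} and the spectral theorem, $\nu\in\mathcal V$ for a suitable constant $C_0$. Choose $\tilde\nu\in\mathcal V$ that minimizes $\max_j|\hat\nu(u_j)-\tilde\nu(u_j)|$ to within $1/n$. The choice can be made from a countable subclass, and hence measurably. The estimator is $\tilde\nu(f_*)$. By construction,
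\begin{equation}\label{unif}
|(\tilde\nu-\nu)(f)|\le\ell\,(\mathcal E+1/n)\,\|f\|_{\mathcal C}\qquad\text{simultaneously for all }f\in\mathcal P.
\end{equation}

List the support points $t_1,t_2,\ldots$ of $\tilde\nu-\nu$ by decreasing modulus, adding zeros if there are fewer than $k$. Then $|t_i|\le Ci^{-1/2}$, and so $|P(t_j)|\le Ci^{-1/2}$ for all $j\ge i$. Define
\[
h(z)=\prod_{i=1}^k\frac{P(t_i)-P(z)}{P(t_i)+1},\qquad f=(1-h)f_*.
\]
Since $h(-1)=1$, we have $f\in\mathcal P$. Since $\sum_{i\le k}|P(t_i)|\le Ck^{1/2}$ and $1+P(t_i)\ge\pi_0/2$,
\[
\|f\|_{\mathcal C}^2\le\ell\,\kappa_n^{(1+\delta)k}\exp(Ck^{1/2}).
\]
The function $h$ vanishes at $t_1,\ldots,t_k$ and is at most $C^k(k!)^{-1/2}$ in modulus at the other support points. Write $f_*=f+hf_*$ and apply \eqref{unif}. This gives
\[
\E\{\tilde\nu(f_*)-\nu(f_*)\}^2\le\frac\ell n\,\kappa_n^{(1+\delta)k}\exp(Ck^{1/2})+\frac{C^k}{k!}.
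\]
Now $k\asymp\log n/\log\log n$, so $\log(k!\,\kappa_n^k/C^k)=\{1+\delta+o(1)\}\log n$, and the second term is at most $\kappa_n^k/n$. Also $\ell\exp(Ck^{1/2})=\kappa_n^{o(k_n)}$. The risk is therefore at most $n^{-1}\kappa_n^{\{(1+\delta)^2+o(1)\}k_n}$, and $\delta$ is arbitrary. \qed

\subsection*{Proof of Corollary \ref{ate}}
For the upper bound, estimate the mean of each potential outcome in the all-case setting and take the difference. The proof of Theorem \ref{upper} applies to both arms with the larger of the two values of $\kappa_n$, because the condition of Lemma \ref{varlem} then holds for both. For the lower bound, apply Theorem \ref{lower} to the arm with the larger value, and let the other potential outcome be standard normal and independent of everything else. \qed

\end{document}
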